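# A Linear-Memory Incremental Method for Nonlinearly Constrained Optimization that is Near-Optimal in Both Cycles and Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth convex finite sums in which each of $m$ agents on a directed ring owns one summand and a set of hard-to-project constraints. After $N$ cycles, the aIR-IG method of Kaushik and Yousefian has suboptimality $O(N^{-1/2+b})$ and infeasibility $O(N^{-b})$, where $0<b<1/2$. Under the same assumptions, we give a randomized method that reaches accuracy $\epsilon$ in the objective and in every individual constraint. It uses $\tilde O(1/\epsilon)$ cycles and $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$ oracle calls in total. Both counts are optimal up to logarithmic factors. Only a constant number of vectors is stored, each agent remembers two scalars, and no constraint qualification is needed. A variant whose agents remember nothing attains the rate $\tilde O(1/N+1/\sqrt{mN})$ with the cycles, expected calls and order of memory that aIR-IG uses.

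## I. Introduction

The problem studied in this paper is

$$
\begin{aligned}
\min_{x\in X}\quad & f(x)\triangleq\textstyle\sum_{i=1}^m f_i(x)\\
\text{s.t.}\quad & h_i(x)\le 0,\quad A_ix=b_i\quad (i\in[m]),\qquad x^{(j)}\ge 0\quad (j\in J).
\end{aligned}\tag{P}
$$

The functions $f_i,h_i$ are convex and may be nonsmooth, and projection onto $X\subset\mathbb R^n$ is cheap. Agent $i$ alone has access to $f_i,h_i,A_i,b_i$. As in incremental subgradient methods [2], a message visits the agents in the fixed order $1,\dots,m$. One such tour is a *cycle*. We measure a method by its cycles, its oracle calls and its memory.

Kaushik and Yousefian [1] solve (P) with $O(n)$ memory and no constraint qualification. Their main theorem gives the two rates quoted in the abstract, so it takes $O(\epsilon^{-4})$ cycles to bring both errors below $\epsilon$. Jalilzadeh [3] reduced this to $O(\epsilon^{-2})$ for conic constraints with bounded multipliers. Polyak's switching method [4], run with one cycle per iteration, achieves $O(\epsilon^{-2})$ without multipliers.

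**Table I.** Cost of accuracy $\epsilon$, omitting constants and logarithms. A communication round is counted as a cycle.

| Reference | Problem | Cycles | Oracle calls | Total memory |
|---|---|---|---|---|
| [1] | (P) | $\epsilon^{-4}$ | $m\epsilon^{-4}$ | $n$ |
| [3] | conic, bounded multipliers | $\epsilon^{-2}$ | $m\epsilon^{-2}$ | $n$ + dual variables |
| [4] | (P) | $\epsilon^{-2}$ | $m\epsilon^{-2}$ | $n$ |
| [5] | finite sum | $\epsilon^{-1}$ | $m\epsilon^{-2}$ | $mn$ |
| [6] | finite maximum | $\epsilon^{-1}$ | $m\epsilon^{-1}$ proximal steps | $mn$ |
| [9] | finite maximum | $\epsilon^{-2}$ | $m\epsilon^{-2/3}+\epsilon^{-2}$ | $n+m$ |
| **This work** | (P) | $\epsilon^{-1}$ | $m\epsilon^{-2/3}+\epsilon^{-2}$ | $n+m$ |
| **This work, stateless** | (P) | $\epsilon^{-1}$ | $m\epsilon^{-1}+\epsilon^{-2}$ | $n$ |

**Existing gap.** Two lines of work improve on [3], [4], each in one resource. Communication sliding [5] and the risk-averse method of Lan and Zhang [6] need only $O(1/\epsilon)$ rounds, but every agent solves a proximal subproblem in every round.

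Ball acceleration [8]–[10] minimizes a maximum of $m$ functions with $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$ calls. Better bounds are available under additional structure [11]. Its inner loops, however, consult $\tilde O(\epsilon^{-2})$ random agents one after another, and a direct implementation on a ring takes that many cycles. We know of no published method that attains both bounds.

**Main contributions.**

(i) We attain both bounds for (P) with a single method that stores $O(1)$ vectors (Theorem 1). It controls each agent's violation separately and uses neither multipliers nor the optimal value. Section IV shows that both bounds are tight up to logarithms.

(ii) The main new tool is an *anchored* accelerated step. It keeps the $\tilde O(1/\epsilon)$ query points close to $\tilde O(\epsilon^{-2/3})$ line segments, each known before it is traversed. An agent inspects a segment with polylogarithmically many calls and is otherwise idle unless it is sampled.

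Several ingredients are borrowed. Log-sum-exp smoothing is from [12], Moreau smoothing of individual components from [7], and stochastic acceleration from [13]. Multilevel estimation of Moreau gradients is due to Asi et al. [9], building on [14]. Sampling with approximate softmax weights is from [8]. The potential behind the anchored step is modeled on pathwise proofs of Doob's inequality [15]; see [16] for such potentials in online learning. Our outer search is related to the bisection methods of [17], [18].

**Outline.** Section II describes the method, Section III analyzes it, and Section IV gives lower bounds.

**Notation and preliminary definitions.** Vector norms are Euclidean, $\|A_i\|$ is the spectral norm, and $\mathcal P_X$ is the projection onto $X$. We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ and $\ell_m=1+\ln m$. The symbol $\tilde\nabla$ denotes a subgradient.

In one *call*, one agent evaluates $f_i$, $h_i$, their subgradients, $A_ix-b_i$ and $A_i^T(A_ix-b_i)$ at one point $x\in X$. A visit may contain any number of calls, including none, and all calls are counted.

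## II. Algorithm Outline

We work under the assumptions of [1], with the constants named.

**Assumption 1.**
(a) The functions $f_i,h_i:\mathbb R^n\to\mathbb R$ are convex. On $X$ their subgradients have norms at most $G_i>0$ and $H_i>0$, respectively.
(b) The set $X$ is convex and compact, with diameter at most $D>0$.
(c) Problem (P) is feasible.

Fix a solution $x^*$, and let $f^*=f(x^*)$ and $G=\sum_iG_i$.

**Definition 1.** Let $c=\max_i c_i$, where
$$
c_i(x)=\max\Big\{\frac{h_i(x)_+}{H_i},\ \frac{\|A_ix-b_i\|}{\|A_i\|},\ \Big(\sum_{j\in J}(-x^{(j)})_+^2\Big)^{1/2}\Big\}.
$$
The middle term is omitted if $A_i=0$. A point $x\in X$ is an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon GD$ and $c(x)\le\epsilon D$.

**Remark 1.** The infeasibility metric of [1] is
$$
\phi(x)=\sum_i\big(\tfrac12\|A_ix-b_i\|^2+h_i(x)_+\big)+\sum_{j\in J}(-x^{(j)})_+ .
$$
Every $\epsilon$-solution satisfies $\phi(x)\le\frac12\epsilon^2D^2\sum_i\|A_i\|^2+\epsilon D\big(\sum_iH_i+\sqrt{|J|}\big)$.

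**Remark 2.** Replacing $X$, $f_i(x)$ and $c_i(x)$ by $X/D$, $f_i(Dx)/(GD)$ and $c_i(Dx)/D$, we assume from now on that $D=G=1$. Then $f_i/G_i$ and $c_i$ have subgradients of norm at most one on $X$, and one call supplies their values and subgradients. Every point of $X$ is a $1$-solution.

**Smoothing.** Let $\psi$ be one of the functions $f_i/G_i$ or $c_i$. For $\lambda>0$, its Moreau envelope is
$$
\psi^\lambda(y)=\min_{x\in X}Q_y(x),\qquad Q_y(x)=\psi(x)+\tfrac1{2\lambda}\|x-y\|^2 .
$$
For a regularization weight $\beta\in(0,1]$, we replace $\beta f+c$ by
$$
F(y)=\beta\sum_iG_i\,(f_i/G_i)^\lambda(y)+\lambda\ln\sum_i\exp\big(c_i^\lambda(y)/\lambda\big).
$$

An agent approximates an envelope at $y\in X$ as follows. It sets $u_1=y$ and
$$
u_{t+1}=\mathcal P_X\Big(\tfrac{t-1}{t+1}u_t+\tfrac2{t+1}\big(y-\lambda\tilde\nabla\psi(u_t)\big)\Big),\qquad
\bar u=\tfrac{2}{T(T+1)}\sum_{t=1}^Tt\,u_t .
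$$
After $T+1$ calls it has the value estimate $v_T[\psi]=Q_y(\bar u)$ and the gradient estimate $q_T[\psi]=(y-\bar u)/\lambda$.

**Sampled gradient.** Suppose that each agent holds a scalar *label* $\hat c_i$ with
$$
|\hat c_i-c_i(y)|\le2\lambda. \tag{1}
$$
Fix an integer $\nu\ge1$. Given positive weights $\pi_i$ that sum to one and vectors $\xi_{ij}$, with $\xi_{i,-1}=0$, consider
$$
\sum_{i=1}^m\sum_{j=0}^{2\nu}\frac{\pi_i\chi_{ij}}{p_{ij}}(\xi_{ij}-\xi_{i,j-1}),\qquad p_{ij}=\min\{1,\nu2^{\nu-j}\pi_i\}. \tag{2}
$$
Here the $\chi_{ij}$ are independent Bernoulli variables with means $p_{ij}$. An agent computes a term only if $\chi_{ij}=1$. We use (2) twice:

- The choice $\pi_i=G_i$ and $\xi_{ij}=q_{2^j}[f_i/G_i]$ gives $\hat U\in\mathbb R^n$.
- The choice $\pi_i\propto e^{\hat c_i/\lambda}$ and $\xi_{ij}=e^{(v_{2^j}[c_i]-\hat c_i)/\lambda}\,(1,q_{2^j}[c_i])$ gives $(\hat Z,\hat V)\in\mathbb R\times\mathbb R^n$.

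The sampled gradient is
$$
g=\beta\hat U+\hat V/\max\{\hat Z,1/26\}. \tag{3}
$$
One cycle collects $\sum_ie^{\hat c_i/\lambda}$, and a second accumulates the two sums (2).

**Anchored step.** The message carries an anchor $o\in X$, a displacement $d\in\mathbb R^n$ and a radius $r\ge\|d\|$. Choose a unit vector $e$ with $d=\|d\|e$, and put
$$
w=o+3d-re,\qquad z=\mathcal P_X(w). \tag{4}
$$
A step along a vector $v$ keeps $o$ fixed and computes
$$
z^+=\mathcal P_X(w-3v),\qquad d^+=d+\tfrac13(z^+-w),\qquad r^+=\max\{r,\|d^+\|\}. \tag{5}
$$
A *reset* replaces $(o,d,r)$ by $(\mathcal P_X(o+d),0,0)$. The iterations between resets form a *phase*.

The inner method takes an accuracy $\eta\in(0,1]$ and uses the parameters
$$
\lambda=\frac{\eta}{32\ell_m},\qquad \theta=\frac{\eta}{384\sqrt{\ell_m}},\qquad \Gamma_k=\frac{(1-\theta)^{-k}}{\eta},\qquad \bar\Gamma=\frac{256}\eta .
$$
Let $K$ be the first index with $\Gamma_K\ge128/\eta$. Let $\nu=\lceil\log_2(100C_0\bar\Gamma)\rceil$, where $C_0$ is the absolute constant of Lemma 2. These choices give
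$$
\theta K\le5,\qquad \Gamma_K\le\bar\Gamma,\qquad \theta\bar\Gamma\le1,\qquad \theta^2\bar\Gamma=\lambda/18. \tag{6}
$$

> **Algorithm 1 (one run).** Input: $x_0\in X$, $\eta$, $\beta$.
>
> Set $(o,d,r)=(x_0,0,0)$, $k_0=0$ and $E=0$. For $k=1,\dots,K$:
>
> 1. Compute $z_k$ by (4) and set $y_k=(1-\theta)x_{k-1}+\theta z_k$.
> 2. *First cycle.* Update the labels as described below, and collect $\max_i\hat c_i$ and $\sum_ie^{\hat c_i/\lambda}$. If $\max_i\hat c_i>9\eta$, return $x_{k-1}$.
> 3. *Second cycle.* Compute $g_k$ by (3) at $y_k$.
> 4. Apply (5) with $v=\theta\Gamma_kg_k$ to obtain $z_k^+$ and the new $(d,r)$. Set $x_k=(1-\theta)x_{k-1}+\theta z_k^+$.
> 5. If $4\theta(k-k_0+1)r>\lambda$, add $r^2$ to $E$, reset, and set $k_0=k$. If now $E\ge16$, return $x_k$.
>
> Return $x_K$.

**Labels.** The *forecast* for the current phase is
$$
\hat y_t=o+(1-\theta)^{t-k_0}(x_{k_0}-o)\in X,\qquad t>k_0 .
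$$
Besides its label, agent $i$ stores an alarm time $t_i$. It *refreshes* in the first iteration of each phase and whenever $k=t_i$. A refresh sets $\hat c_i=c_i(\hat y_k)$. It then sets $t_i$ to the first $t\in\{k+1,\dots,K\}$ with $|c_i(\hat y_t)-\hat c_i|>\lambda$, or to $\infty$ if there is none.

In the *stateless variant*, the agent stores nothing and evaluates $\hat c_i=c_i(y_k)$ at each visit.

The outer method halves the error repeatedly, searching for a suitable $\beta$ each time. By rounding down, we may assume that $\epsilon\in\{1/2,1/4,\dots\}$. Let $B=2+\lceil\log_2\log_2(16/\epsilon)\rceil$.

> **Algorithm 2.** Input: $x\in X$, $\epsilon$, and a failure probability $\delta\in(0,1)$.
>
> For $s=\log_2(1/\epsilon),\dots,1$, set $\eta=2^s\epsilon$ and $\bar\jmath=\log_2(16/\eta)$, and carry out the following stage.
>
> To *test* an integer $j$, run Algorithm 1 independently $s+\lceil\log_2(B/\delta)\rceil$ times on $(x,\eta,2^{-j})$. Evaluate $f$ and $c$ at each output, and keep the output $\bar x_j$ with the smallest value of $2^{-j}f+c/2$. The index $j$ *passes* if $c(\bar x_j)\le\eta/4$, and *fails* otherwise.
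>
> 1. Test $0$. If it passes, set $x=\bar x_0$ and end the stage.
> 2. Test $\bar\jmath$. If it fails, stop and return $x$.
> 3. Bisect between $0$ and $\bar\jmath$, keeping a failing lower index and a passing upper index, until they are $j-1$ and $j$.
> 4. Set $x=(1-\tau)\bar x_j+\tau\bar x_{j-1}$, where $\tau=\eta/(4c(\bar x_{j-1}))\in(0,1)$.
>
> Return $x$.

**Remark 3.** All sums and minima are accumulated one term at a time. The message and the workspace of the active agent therefore consist of $O(1)$ vectors and scalars. Between visits an agent keeps only $(\hat c_i,t_i)$.

The following facts are standard.

**Lemma 1.** *The function $\psi^\lambda$ is convex with a $1/\lambda$-Lipschitz gradient. For $x,y\in X$:*

*(a) $\|\nabla\psi^\lambda(y)\|\le1$ and $\psi(y)-\lambda/2\le\psi^\lambda(y)\le\psi(y)$.*

*(b) $F$ is convex, $-\lambda\le F(y)-\beta f(y)-c(y)\le\lambda\ln m$, and*
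$$F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac3{2\lambda}\|x-y\|^2.$$

*(c) $0\le v_T[\psi]-\psi^\lambda(y)\le8\lambda/T$, $\ \|q_T[\psi]\|\le1$, and $\|q_T[\psi]-\nabla\psi^\lambda(y)\|\le4/\sqrt T$.*

*Proof.* Let $u^*$ minimize $Q_y$ on $X$. Convexity, smoothness and the formula $\nabla\psi^\lambda(y)=(y-u^*)/\lambda$ are classical properties of the envelope.

(a) Strong convexity of $Q_y$ gives $\|y-u^*\|^2/\lambda\le\psi(y)-\psi(u^*)\le\|y-u^*\|$. Moreover, $Q_y(y)=\psi(y)$, and $Q_y(x)\ge\psi(y)-\|x-y\|+\|x-y\|^2/(2\lambda)\ge\psi(y)-\lambda/2$.

(b) Log-sum-exp is convex and increasing, and in our scaling it exceeds the maximum by between $0$ and $\lambda\ln m$. With (a), this gives the first two claims. Along a unit-speed segment in $X$, the derivative of $F$ is Lipschitz, and its second derivative is almost everywhere a sum of three terms. Two are weighted averages of second derivatives of envelopes, one of them multiplied by $\beta$. The third is $1/\lambda$ times a variance of slopes in $[-1,1]$. Each term is at most $1/\lambda$.

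(c) By induction $\|u_t-y\|\le\lambda$, so $\|q_T\|\le1$. The recursion is a projected subgradient step on $Q_y$ with stepsize $2\lambda/(t+1)$ and a subgradient of norm at most $2$. Nonexpansiveness and strong convexity give
$$
t\big(Q_y(u_t)-Q_y(u^*)\big)\le\tfrac{t(t-1)}{4\lambda}\|u_t-u^*\|^2-\tfrac{t(t+1)}{4\lambda}\|u_{t+1}-u^*\|^2+4\lambda .
$$
Summing and applying Jensen's inequality proves the value bound. Strong convexity then gives $\|\bar u-u^*\|^2\le16\lambda^2/T$. ∎

## III. Convergence Analysis

We first bound the error and the cost of the sampled gradient. Neither bound depends on $m$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, whenever (1) holds,*
$$
\|\mathbb Eg-\nabla F(y)\|\le C_02^{-\nu},\qquad \mathbb E\|g-\nabla F(y)\|^2\le C_02^{-\nu}.
$$
*Given the labels, computing $g$ takes $O(\nu^22^\nu)$ calls in expectation.*

*Proof.* All implied constants are absolute. Let $\rho_i=e^{(c_i^\lambda(y)-\hat c_i)/\lambda}$. By (1) and Lemma 1(a), $\rho_i\in[e^{-5/2},e^2]$.

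Put $\xi_i=\nabla(f_i/G_i)^\lambda(y)$ in the first use of (2), and $\xi_i=\rho_i(1,\nabla c_i^\lambda(y))$ in the second. In both cases Lemma 1 gives $\|\xi_i\|=O(1)$ and $\|\xi_{ij}-\xi_i\|=O(2^{-j/2})$. Hence $\|\xi_{ij}-\xi_{i,j-1}\|^2=O(2^{-j})$ for all $j\ge0$.

The mean of (2) is $\sum_i\pi_i\xi_{i,2\nu}$, which is within $O(2^{-\nu})$ of $\sum_i\pi_i\xi_i$. A term with $p_{ij}=1$ has no variance. Every other term has variance $O(\pi_i^22^{-j}/p_{ij})=O(\pi_i2^{-\nu}/\nu)$. By independence, (2) estimates $\sum_i\pi_i\xi_i$ with bias and mean squared error $O(2^{-\nu})$. Its expected cost is $\sum_{i,j}p_{ij}\,O(2^j)=O(\nu^22^\nu)$.

This settles the cost and the term $\beta\hat U$. For the ratio in (3), let $(Z,V)=\sum_i\pi_i\rho_i(1,\nabla c_i^\lambda(y))$. The gradient of the log-sum-exp term of $F$ is $h=V/Z$. We have $\|h\|\le1$ and $Z\ge e^{-5/2}>1/13$. Therefore $Z'=\max\{\hat Z,1/26\}$ satisfies
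$$
|Z'-Z|\le|\hat Z-Z|,\qquad 0\le Z'-\hat Z\le26(\hat Z-Z)^2 .
$$
It follows that $R=(\hat V-V)-h(Z'-Z)$ has $\|\mathbb ER\|=O(2^{-\nu})$ and $\mathbb E\|R\|^2=O(2^{-\nu})$. Finally,
$$
\frac{\hat V}{Z'}-h=\frac R{Z'}=\frac RZ+\frac{R\,(Z-Z')}{ZZ'} .
$$
The middle expression bounds the mean squared error. The last one, with the Cauchy–Schwarz inequality, bounds the bias. ∎

The anchored step satisfies the usual inequality for a projected step, with an additional gain at every reset. Define
$$
W=\tfrac12\|o+d-x^*\|^2+\tfrac12\|d\|^2+\tfrac12(r-\|d\|)^2 ,
$$
and let $W^+$ be its value after (5).

**Lemma 3.** *For every vector $v$:*

*(a) $\langle v,z^+-x^*\rangle+\frac16\|z^+-z\|^2\le W-W^+$.*

*(b) $\|z-o\|\le2r$ and $\|z^+-o\|\le4r^+$.*

*(c) A reset decreases $W$ by at least $r^2/4$.*

*Proof.* (a) Let $u=(w-z^+)/3$, so that $d^+=d-u$. We have
$$
r-\|d\|=\|d-re\|,\qquad r^+-\|d^+\|=(r-\|d^+\|)_+\le\|d^+-re\|.
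$$
Consequently,
$$
\begin{aligned}
W^+&\le\tfrac12\|o+d-u-x^*\|^2+\tfrac12\|d-u\|^2+\tfrac12\|d-u-re\|^2\\
&=W-\langle u,w-x^*\rangle+\tfrac32\|u\|^2 .
\end{aligned}
$$
The optimality condition for the projection in (5) gives
$$
\langle v,z^+-x^*\rangle\le\langle u,z^+-x^*\rangle=\langle u,w-x^*\rangle-3\|u\|^2 .
$$
Add these inequalities and use $3\|u\|=\|w-z^+\|\ge\|z-z^+\|$.

(b) Since $o\in X$, we have $\|z-o\|\le\|w-o\|=\big|3\|d\|-r\big|\le2r$. The second bound follows from $z^+-o=3d^+-re$.

(c) Projection does not increase the first term of $W$. The other two terms sum to at least $r^2/4$ before the reset and vanish after it. ∎

The next lemma accounts for the exponent $2/3$. It holds for every input $x_0\in X$.

**Lemma 4.** *In Algorithm 1, the labels satisfy (1) at every $y_k$. A run has at most $31\lambda^{-2/3}$ phases, and its refreshes use $O(m\lambda^{-2/3}\ell_m\ln K)$ calls in total.*

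*Proof.* Unrolling the recursion expresses $y_k$ as a convex combination of $x_{k_0}$ and the $k-k_0$ points $z^+_{k_0+1},\dots,z^+_{k-1},z_k$. Each of the latter has weight at most $\theta$, and replacing all of them by $o$ gives $\hat y_k$. Let $r$ be the radius at the start of iteration $k$. The radius is nondecreasing within a phase, so Lemma 3(b) yields
$$
\|y_k-\hat y_k\|\le4\theta(k-k_0)r\le\lambda .
$$
The last inequality holds because either $k=k_0+1$ and $r=0$, or iteration $k-1$ ended without a reset. The alarms ensure that $|\hat c_i-c_i(\hat y_k)|\le\lambda$, and (1) follows. In the stateless variant, (1) is immediate.

Consider the phases that end in a reset with $E<16$. Let their lengths be $n_1,\dots,n_P$ and their final radii $r_1,\dots,r_P$. Step 5 gives $8\theta n_lr_l>\lambda$ for each $l$. By Hölder's inequality and (6),
$$
P\,(\lambda/8)^{2/3}\le\sum_l(\theta n_l)^{2/3}(r_l^2)^{1/3}\le(\theta K)^{2/3}16^{1/3}\le5^{2/3}16^{1/3}.
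$$
Thus $P\le30\lambda^{-2/3}$, and there is at most one further phase.

For a fixed phase, $\hat y_t$ moves monotonically along a segment. By convexity, the sign of $c_i(\hat y_{t+1})-c_i(\hat y_t)$ is nondecreasing in $t$. One bisection therefore splits the sequence $c_i(\hat y_t)$ into a nonincreasing part and a nondecreasing part. Bisection on these parts finds the alarm time. A refresh thus costs $O(\ln K)$ calls.

Within a phase, an agent's successive labels form a subsequence of this sequence, and consecutive labels differ by more than $\lambda$. By step 2, all but possibly the last lie in $[0,9\eta]$. Each agent therefore refreshes at most $18\eta/\lambda+3=O(\ell_m)$ times per phase. ∎

Without a constraint qualification, the iterates may have objective values far below $f^*$. The two early exits of Algorithm 1 keep the cost bounded in that case. We now show that they also return useful points.

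**Proposition 1 (error bound for one run).** *If $x_0$ is an $\eta$-solution, then with probability at least $1/2$ the output $x$ of Algorithm 1 satisfies*
$$
\beta\big(f(x)-f^*\big)+\tfrac12c(x)\le\eta/16. \tag{7}
$$

*Proof.* Put $\Delta_k=F(x_k)-F(x^*)$, $a_k=\theta\Gamma_k=\Gamma_k-\Gamma_{k-1}$ and $\zeta_k=g_k-\nabla F(y_k)$. Set $\zeta_k=0$ if $g_k$ is never computed. Since $\lambda\ell_m=\eta/32$, Lemma 1(b) gives
$$
\big|\Delta_k-\beta(f(x_k)-f^*)-c(x_k)\big|\le\eta/32. \tag{8}
$$
In particular, $\Gamma_0\Delta_0\le3$.

We have $x_k-y_k=\theta(z_k^+-z_k)$. Smoothness and convexity of $F$ imply
$$
\Delta_k\le(1-\theta)\Delta_{k-1}+\theta\langle\nabla F(y_k),z_k^+-x^*\rangle+\tfrac{3\theta^2}{2\lambda}\|z_k^+-z_k\|^2 .
$$
Multiply by $\Gamma_k$. By (6), the last coefficient becomes at most $1/12$. Apply Lemma 3(a) with $v=a_kg_k$, together with
$$
a_k\langle\zeta_k,z_k-z_k^+\rangle\le\tfrac1{12}\|z_k^+-z_k\|^2+3a_k^2\|\zeta_k\|^2 .
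$$
The result is
$$
\Gamma_k\Delta_k+W^+\le\Gamma_{k-1}\Delta_{k-1}+W+3a_k^2\|\zeta_k\|^2+a_k\langle\zeta_k,x^*-z_k\rangle .
$$
Let $M_k$ be the sum of the last two terms over iterations $1,\dots,k$, with $M_0=0$. Let $E_k$ be the value of $E$ after iteration $k$. The potential $W$ is nonnegative and initially at most $1/2$. Summing and using Lemma 3(c), we obtain
$$
\Gamma_k\Delta_k+E_k/4\le7/2+M_k \tag{9}
$$
for $k=0$ and for every completed iteration.

Let $\sigma^2=1/(100\bar\Gamma)$. By Lemmas 2 and 4, conditionally on the past, $\zeta_k$ has second moment at most $\sigma^2$ and mean of norm at most $\sigma^2$. The point $z_k$ is determined by the past, and $\|x^*-z_k\|\le1$. By (6), $\sum a_k^2\le\sum a_k\le\bar\Gamma$.

Split $M_k$ into its quadratic terms, the conditional means of its linear terms, and a martingale. Doob's $L^2$ inequality gives
$$
\mathbb E\max_{0\le k\le K}M_k\le3\sigma^2\bar\Gamma+\sigma^2\bar\Gamma+2\sqrt{\sigma^2\bar\Gamma}=0.24 .
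$$
By Markov's inequality, with probability at least $1/2$ the right side of (9) never exceeds $4$. On this event, consider the three ways in which the run can end.

- If it returns $x_K$ after the loop, then $\Delta_K\le4/\Gamma_K\le\eta/32$, and (8) gives (7).
- If it returns $x_k$ in step 5, then $E_k\ge16$ forces $\Delta_k\le0$, and (8) again gives (7).
- If it returns $x_{k-1}$ in step 2, then (1) and $\|y_k-x_{k-1}\|\le\theta$ give $c(x_{k-1})\ge9\eta-2\lambda-\theta\ge8\eta$. Also $\Delta_{k-1}\le4/\Gamma_{k-1}\le4\eta\le c(x_{k-1})/2$. Now (8) gives (7). ∎

**Theorem 1 (suboptimality, infeasibility and cost).** *Let Assumption 1 hold. Put $\ell=\ell_m+\ln(1/\epsilon)$ and $\Lambda=B\ln(B/\delta)$, where $B=O(\ln\ln(16/\epsilon))$ is as in Algorithm 2. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-solution of (P). Moreover:*

*(a) It uses $O(\Lambda\sqrt{\ell_m}/\epsilon)$ cycles.*

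*(b) Its expected number of calls, summed over all agents, is*
$$
O\Big(\Lambda\Big(\frac{m\,\ell^{8/3}}{\epsilon^{2/3}}+\frac{\ell^{5/2}}{\epsilon^{2}}\Big)\Big).
$$
*The calls counted by the first term need function values only.*

*(c) It stores $O(n)$ numbers, plus two scalars per agent.*

*The stateless variant has the same guarantees with $O(n)$ memory in total, and with $m\sqrt{\ell_m}/\epsilon$ in place of the first term in (b). All implied constants are absolute.*

*Proof.* We show that each stage turns an $\eta$-solution into an $\eta/2$-solution, except with probability $\delta2^{-s}$. The initial point is a $1$-solution and $\sum_{s\ge1}\delta2^{-s}=\delta$, so this proves the first assertion.

A stage makes at most $2+\lceil\log_2\bar\jmath\rceil\le B$ tests. By Proposition 1 and a union bound, with probability at least $1-\delta2^{-s}$ every tested index satisfies
$$
2^{-j}\big(f(\bar x_j)-f^*\big)+\tfrac12c(\bar x_j)\le\eta/16. \tag{10}
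$$
Assume this event. If $0$ passes, then $\bar x_0$ is an $\eta/4$-solution. Otherwise $\bar\jmath$ is tested. Since $f-f^*\ge-1$ on $X$ and $2^{-\bar\jmath}=\eta/16$, inequality (10) shows that $\bar\jmath$ passes. The stage therefore reaches step 4. By convexity,
$$
c(x)\le\eta/4+\tau c(\bar x_{j-1})=\eta/2 .
$$
Applying (10) at $j$ and at $j-1$ gives
$$
2^{-j}\big(f(x)-f^*\big)\le(1-\tau)\frac\eta{16}+\frac\tau2\Big(\frac\eta{16}-\frac{c(\bar x_{j-1})}2\Big)\le\frac\eta{16}-\frac{\tau c(\bar x_{j-1})}4=0 .
$$
Thus $x$ is an $\eta/2$-solution.

It remains to count resources. One run, including the evaluation of its output, takes at most $2K+1=O(\sqrt{\ell_m}/\eta)$ cycles. Its calls are as follows.

- The sampled gradients cost $O(K\nu^22^\nu)=O(\ell^{5/2}\eta^{-2})$ calls in expectation, by Lemma 2.
- The labels cost $O(m\ell^{8/3}\eta^{-2/3})$ value calls, by Lemma 4. In the stateless variant they cost at most $2mK$.
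- Evaluating the output costs $m$ value calls.

These bounds hold whether or not earlier stages succeeded. At $\eta=2^s\epsilon$, the resulting bounds on cycles and total calls per run are at most $2^{-2s/3}$ times their values at $\eta=\epsilon$. Stage $s$ makes at most $B(s+\lceil\log_2(B/\delta)\rceil)$ runs, and
$$
\sum_{s\ge1}B\big(s+\lceil\log_2(B/\delta)\rceil\big)2^{-2s/3}=O(\Lambda).
$$
This proves (a) and (b). Part (c) is Remark 3. ∎

**Remark 4.** In $N$ cycles, aIR-IG makes $mN$ calls with $O(n)$ memory. Within this budget, counting calls in expectation, the stateless variant achieves
$$
\epsilon=\tilde O\Big(\frac1N+\frac1{\sqrt{mN}}\Big).
$$
By Remark 1, this improves both exponents of [1, Theorem 1] for every $b\in(0,1/2)$. When $m\ge N$, the rate is $\tilde O(1/N)$, compared with $O(N^{-1/2})$ in [3], [4].

## IV. Lower Bounds

The exponents in Theorem 1 cannot be reduced, even with unlimited memory. The constructions below are adapted from [7], [8], [19]. We include the argument to cover randomized methods in our model.

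**Proposition 2.** *Let $m\ge2$ and let $\epsilon$ be smaller than a suitable absolute constant. Suppose that a randomized method accesses $f_i,h_i$ only through calls, uses at most $T$ calls and $N$ cycles, and finds an $\epsilon$-solution of every instance with probability at least $2/3$. If $n$ is large enough in terms of $T$ and $\epsilon$, then*
$$
N=\Omega(1/\epsilon),\qquad T=\Omega(m\epsilon^{-2/3}+\epsilon^{-2}).
$$

*Proof.* Let $X$ be the ball of radius $1/2$ about the origin. In high dimension, randomized minimization of one $1$-Lipschitz convex function on $X$ to accuracy $\epsilon$ requires $\Omega(\epsilon^{-2})$ calls [20]. Taking $f_i=f/m$ and no constraints gives that term.

For the other bounds, take $f=0$, $A_i=0$, $b_i=0$, $J=\emptyset$ and $H_i=1$. For an integer $L$, let $e_1,\dots,e_L$ be a uniformly random orthonormal system. Put $a=1/(2\sqrt L)$ and $\gamma=a/(4L)$. With $s_0=a$ and $s_j(x)=\langle e_j,x\rangle$, define the *links*
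$$
\omega_j(x)=\big(|s_{j-1}(x)-s_j(x)|-\gamma\big)_+,\qquad j\in[L].
$$
All links vanish at $a\sum_je_j\in X$. Each link is assigned an owner, independently of the $e_j$. The function $h_i$ will be a scaled sum or maximum of the links owned by agent $i$, and zero if there are none. Calls return the subgradient of least norm.

Introduce a counter $\kappa$, initially zero. It increases by one whenever the owner of link $\kappa+1$ is called. Consider a simulated oracle that updates the counter and then answers using only links $1,\dots,\kappa$.

Under this oracle, a query or output $x$ chosen while the counter equals $\kappa$ depends only on the method's coins, the owners and $e_1,\dots,e_\kappa$. Conditionally on these, $\mathbb E\,s_j(x)^2\le1/(n-L)$ for $j>\kappa$. For large $n$, Markov's inequality and a union bound show that, with probability at least $0.9$, all these coordinates satisfy $|s_j(x)|<\gamma/2$.

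On this event the links beyond $\kappa+1$ vanish near each query, so the true and simulated runs coincide. If also the final counter is below $L$, the output satisfies
$$
\textstyle\sum_j\omega_j(x)\ge a-\gamma/2-L\gamma\ge a/2. \tag{11}
$$

*Cycles.* Give the odd links to agent 1 and the even links to agent 2. Let $h_i$ be the sum of its links divided by $\sqrt{2L}$, which is $1$-Lipschitz. Then (11) implies $c(x)>1/(12L)$. The counter increases at most twice per cycle. Taking $L=\lfloor1/(12\epsilon)\rfloor$ forces $2N\ge L$.

*Calls.* Choose the owners independently and uniformly. Let $h_i$ be the maximum of its links divided by $\sqrt2$. Then (11) implies $c(x)>1/(6L^{3/2})$, so we take $L=\lfloor(6\epsilon)^{-2/3}\rfloor$.

In the simulation, the answers do not depend on the next owner until it is called. Each increase of the counter therefore takes at least $m/2$ calls with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, reaching $L$ takes at least $mL/8$ calls, except with probability $e^{-L/8}\le0.1$. If $T<mL/8$, the method thus succeeds with probability at most $0.2$, a contradiction. ∎

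## V. Concluding Remarks

For problem (P), the optimal number of cycles and the optimal number of oracle calls can be attained together, up to logarithmic factors. This requires only a constant number of stored vectors and no constraint qualification.

Unlike aIR-IG, the method is randomized, allows several calls in a visit, and takes $\epsilon$ and the scaling constants of Definition 1 as inputs. As in [1], the suboptimality bound is one-sided. We have not determined the optimal logarithmic factors. For bounded $m$, our call count exceeds that of [4] by such factors, and the gain is in the number of cycles.

## References

[1] H. D. Kaushik and F. Yousefian, "An incremental gradient method for large-scale distributed nonlinearly constrained optimization," arXiv:2006.07956.

[2] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, 2001.

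[3] A. Jalilzadeh, "Primal-dual incremental gradient method for nonsmooth and convex optimization problems," arXiv:2011.02059.

[4] B. T. Polyak, "A general method of solving extremum problems," *Soviet Math. Dokl.*, 1967.

[5] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[6] G. Lan and Z. Zhang, "Optimal methods for convex risk averse distributed optimization," arXiv:2203.05117.

[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003.

[8] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," arXiv:2105.01778.

[9] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," *NeurIPS*, 2021.

[10] Y. Carmon and D. Hausler, "Distributionally robust optimization via ball oracle acceleration," arXiv:2203.13225.

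[11] E. Gladin, A. Popova, and G. Babinskii, "Sampled-max subgradient method for convex finite-max optimization," arXiv:2609.32872.

[12] Yu. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[13] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[14] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," *Winter Simulation Conference*, 2015.

[15] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, 2013.

[16] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *COLT*, 2018.

[17] J. Wang, X. Shi, and R. Jiang, "Near-optimal convex simple bilevel optimization with a bisection method," arXiv:2402.05415.

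[18] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983. See also B. Woodworth and N. Srebro, "Lower bound for randomized first order convex optimization," 2017.
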